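# Polynomial and Exponential Upload Costs of Capacity-Achieving Symmetric Private Information Retrieval with General Access Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the queries of symmetric private information retrieval (SPIR) must be when the download is optimal and the response and collusion patterns are arbitrary. We consider one-round protocols with complete correctness and secrecy whose rate is exactly the capacity. When a linear protocol attains the capacity, a theorem of Song and Hayashi shows that $O(f)$ uploaded bits suffice for $f$ files. We prove that the general situation is different in two ways. 1) For every integer $c\ge2$, there is a non-perfect access structure whose minimum upload at capacity is $\Theta(f^c)$ bits. 2) There is a non-perfect access structure on at most 800 servers whose minimum upload at capacity is $2^{\Theta(f)}$ bits. The same orders hold for the user's randomness. The lower bounds allow nonlinear protocols, any file size, and any amount of shared randomness. Each of these structures has an optimal secret sharing protocol with one-bit shares. Hence no conversion from secret sharing to completely secure one-round SPIR can always preserve the rate with upload subexponential in $f$.

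## I. Introduction

### A. Secret Sharing and the Upload Cost of SPIR

In SPIR [1], a user retrieves one of $f$ files from $n$ servers. The servers must not learn which file is retrieved, and the user must not learn the other files. Song and Hayashi [2] studied SPIR with an access structure $(\mathfrak A,\mathfrak B)$, where $\mathfrak A$ lists the sets of servers whose answers suffice and $\mathfrak B$ lists the sets that may collude. They converted every SPIR protocol into a non-perfect secret sharing (NSS) protocol of the same rate. They also converted every linear NSS protocol into a linear SPIR protocol of the same rate.

The rate counts only the answers, but their equivalence also controls the queries. It replaces any linear SPIR protocol by a *projected* one, whose query is a matrix with one block of fixed size for each file. Thus the upload and the user's randomness are $O(f)$ at every rate that a linear protocol attains. They also raised the possibility that other linear protocols use less randomness [2, Section III-D].

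This paper asks whether the $O(f)$ bound is a property of SPIR or only of linearity. For a fixed access structure, how can the upload of a capacity-achieving protocol grow with the number of files?

Earlier results agree with linear growth. The capacity-achieving SPIR protocols for thresholds [3], [4] and for arbitrary collusion patterns [5] are linear. For non-symmetric retrieval without collusion, Tian, Sun, and Chen [6] proved that the minimum upload of capacity-achieving decomposable codes is $n(f-1)\log n$. If the download is unrestricted, SPIR without collusion needs only logarithmic upload [7]. Wang and Ulukus [8] determined the tradeoff between upload and download for two servers and three files. Nonlinear constructions have been studied in secret sharing [9] and are known to be necessary in network coding [10]. However, we know of no earlier lower bound on the upload of SPIR that is superlinear in $f$.

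### B. Main Results

We associate an explicit access structure with the directed path on $c\ge2$ vertices, and another with the directed cycle on two vertices. For each of them, both the NSS capacity and the SPIR capacity equal $1/n$, and both are attained. Table I gives the cost of attaining the SPIR capacity.

**Table I.** Minimum upload, and minimum user's randomness, of completely secure one-round SPIR with rate equal to the capacity

| Access structure | Servers | Cost in bits |
|---|---|---|
| Capacity attained by a linear protocol [2] | any fixed number | $O(f)$ |
| Path on $c\ge2$ vertices | at most $400(c-1)$ | $\Theta(f^c)$ |
| Cycle on two vertices | at most $800$ | $2^{\Theta(f)}$ |

In the last row, the *length* of the query is exponential, so the number of possible queries is doubly exponential. With one-bit files, the user has to upload exponentially more bits than the database contains. Longer files do not shorten the query.

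### C. Basic Idea in the Lower Bound

Once its query is fixed, a server's answer is a function of the files and the shared randomness. We bound the number of queries from below by producing many different such functions.

User secrecy lets us keep the queries of a colluding set and change the targeted file. Repeating this with different colluding sets gives a walk through the queries. For two servers, it is a walk in the colored bipartite graph used in [8]. In our structures, the answers of $c$ distinguished servers behave along a walk like the registers of a program in the style of Ben-Or and Cleve [11]. The instructions resemble
$$x_j\leftarrow x_j+M_k,\qquad x_j\leftarrow x_j+x_iM_k\quad\text{for an arc }(i,j),$$
where $M_k$ is the $k$-th file. On a path, these instructions generate polynomials of degree up to $c$ in the files. On a cycle, they generate polynomials of every degree. This picture was suggested by the orders of relatively free groups, whose logarithms grow polynomially for nilpotent finite groups and exponentially for the others [12].

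There are two difficulties. First, an arbitrary protocol has no given algebraic structure. We recover an abelian group by the known Fano configuration argument [13]–[15]. We then use the Boolean identity $x^2=x$ to force a nondegenerate multiplication.

Second, the protocol may relabel files and answers differently for every query, so we do not control which instruction is executed. We therefore use only the partition of the values of two files according to the answer they produce. This partition is unaffected by relabeling the answer, and it reveals the content of a register at an earlier point of the walk.

### D. Organization

Section II defines the protocols and the access structures, and Section III states the results. Section IV proves the upper bound. Section V determines the structure of optimal NSS protocols, which Section VI uses to prove the lower bound. Section VII gives an example, and Section VIII concludes.

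*Notations.* We write $[f]=\{1,\dots,f\}$. Logarithms have base two, and all random variables are finite. We write $X\equiv X'$, and call $X$ and $X'$ *equivalent*, if each is a function of the other. We use the following fact twice: if $E,F,F'$ are independent, then a variable that is a function of $(E,F)$ and also of $(E,F')$ is a function of $E$.

## II. Formal Definition of the Protocols and the Access Structures

### A. Formal definition of SPIR and NSS

We use the completely secure model of [2]. An *access structure* on a set $\mathcal P$ of $n$ servers is a pair of disjoint collections $\mathfrak A,\mathfrak B\subset2^{\mathcal P}$, closed under supersets and subsets, respectively. Their members are called *authorized* and *forbidden*. A set may be neither.

**Definition 1 (CSSPIR).** The files $M=(M_1,\dots,M_f)$ are uniform on $\mathcal M^f$, where $f\ge2$ and $m=|\mathcal M|\ge2$. The servers hold $M$ and a shared random seed $U$. The user holds a uniform index $K\in[f]$ and uniform randomness $R\in\mathcal R$. The variables $M,U,K,R$ are independent.

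The user computes queries $Q_P\in\mathcal Q_P$, $P\in\mathcal P$, from $(K,R)$. Server $P$ returns an answer $D_P\in\mathcal D_P$ computed from $(Q_P,M,U)$. This is a *completely secure SPIR (CSSPIR) protocol* if the following hold.

- **Correctness:** Given $K=k$ and $R=r$, the file $M_k$ is a function of $D_{\mathcal A}$ for every $\mathcal A\in\mathfrak A$.
- **Server secrecy:** Given $K=k$ and $R=r$, the tuple $D_{\mathcal P}$ is independent of $M_{[f]\setminus\{k\}}$.
- **User secrecy:** $Q_{\mathcal B}$ is independent of $K$ for every $\mathcal B\in\mathfrak B$.

The *rate* is $\log m/\sum_P\log|\mathcal D_P|$. The *upload* is $\sum_P\log|\mathcal Q_P|$, and the *user's randomness* is $\log|\mathcal R|$.

**Definition 2 (CSNSS).** A *completely secure NSS (CSNSS) protocol* consists of a uniform secret $L\in\mathcal M$ and shares $S_P\in\mathcal S_P$, $P\in\mathcal P$. The secret must be a function of $S_{\mathcal A}$ for $\mathcal A\in\mathfrak A$ and independent of $S_{\mathcal B}$ for $\mathcal B\in\mathfrak B$. The rate is $\log m/\sum_P\log|\mathcal S_P|$.

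For either task, the *capacity* is the supremum of the rate over all protocols and all $m$. A protocol is *capacity-achieving* if its rate equals the capacity.

### B. Formal definition of the access structures

Throughout, $H$ is one of the following directed graphs on $[c]$:

- the *path*, with $c\ge2$ and arcs $(i,i+1)$ for $i<c$;
- the *cycle*, with $c=2$ and arcs $(1,2)$ and $(2,1)$.

Take a binary variable $\ell$ for the secret and the binary variables $\mathcal W=\{x_1,\dots,x_c,a,b,z\}$ for the dealer's randomness. We collect the latter into a vector $u\in\mathbb F_2^{c+3}$. Servers are named by Boolean functions of $(\ell,u)$, and equal functions name the same server.

Whenever an arc $(i,j)$ is under discussion, we abbreviate $x=x_i$ and $y=x_j$. For this arc, let $\Lambda$ be the set of seven nonzero linear forms in $x,a,b$, and let
$$\mathcal G=\operatorname{span}_{\mathbb F_2}\{x,a,b,xa,xb,ab\}.$$
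Since a Boolean variable equals its square, $\mathcal G$ contains the product of any two members of $\Lambda$.

**Definition 3 (Servers).** The *core* $\mathcal C$ is the union, over the arcs of $H$, of the sets
$$\Lambda\cup\{\zeta+p:\ \zeta\in\{y,z,y+z\},\ p\in\mathcal G\}.$$
The server set $\mathcal P$ consists of the members of $\mathcal C$, the function $y+x\ell$ for each arc, and the sum of each of these functions with $\ell$.

The set $\mathcal P$ is closed under adding $\ell$, and $\mathcal W\subset\mathcal C$. Each arc contributes at most $2(7+3\cdot64+1)=400$ servers.

**Definition 4 (Access structure of $H$).** A *shift* is a permutation $\theta$ of $\mathbb F_2^{c+3}$ obtained as follows: optionally add $x_i$ to $x_j$ for one arc $(i,j)$, and then add a constant vector. The shift *fixes* a server $P$ if
$$P(1,\theta(u))=P(0,u)\quad\text{for all }u.\tag{1}$$
A set of servers is *forbidden* if one shift fixes all its members. It is *authorized* if the values of its members determine $\ell$.

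By (1), a forbidden set is not authorized, so this is an access structure. We will need the following forbidden sets.

| | Forbidden set | Shift |
|---|---|---|
| (F1) | $\mathcal C$ | identity |
| (F2) | $(\mathcal W\setminus\{w\})\cup\{w+\ell\}$, for $w\in\mathcal W$ | add $1$ to $w$ |
| (F3) | $(\mathcal W\setminus\{y\})\cup\{y+x\ell+e\ell\}$, for $e\in\mathbb F_2$ | add $x+e$ to $y$ |
| (F4) | $\{x,\ y+ht,\ t+\ell,\ y+h\ell\}$, for $h\in\{1,x\}$, $t\in\{a,b\}$ | add $h$ to $y$ and $1$ to $t$ |

Moreover, **every single server is forbidden**. After (F1) and (F3), it remains to check $P+\ell$ for $P\in\mathcal C$. Such a $P$ is the sum of a variable $w$ and a function not involving $w$. Adding $1$ to $w$ therefore fixes $P+\ell$.

## III. Main Results

All statements in this section concern the access structure of $H$, with $n=|\mathcal P|$ and $f\ge2$.

### A. Capacity-achieving protocols

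**Protocol 1 (NSS).** For a secret bit $L$, the dealer chooses a uniform $u\in\mathbb F_2^{c+3}$ and gives $P(L,u)$ to player $P$.

For a shift $\theta$ and $k\in[f]$, define a permutation of $\mathbb F_2^f\times\mathbb F_2^{c+3}$ by
$$\theta_k(\mu,u)=(\mu,\theta^{\mu_k}(u)),$$
where $\theta^0$ is the identity and $\theta^1=\theta$. Let $\Gamma$ be the group generated by all the $\theta_k$. Each $\gamma\in\Gamma$ has the form $(\mu,u)\mapsto(\mu,\gamma_\mu(u))$, where every $\gamma_\mu$ is a permutation.

**Protocol 2 (SPIR).** The files are bits, and $U$ is uniform on $\mathbb F_2^{c+3}$.

- **Query:** To retrieve file $k$, the user chooses a uniform $\gamma\in\Gamma$. Server $P$ receives the function $(\mu,u)\mapsto P(\mu_k,\gamma_\mu(u))$, written as its unique multilinear polynomial.
- **Answer:** The server evaluates this function at $(M,U)$.

For files of several bits, the servers apply the same query to each bit position with independent seeds.

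**Theorem 1.** *The CSNSS capacity and the CSSPIR capacity both equal $1/n$, and Protocols 1 and 2 achieve them. For every file size $m$ that is a power of two, Protocol 2 has upload at most $nd$ and user's randomness at most $(c+3)d$, where*
$$d=\sum_{i=0}^{c}\binom{f+c+3}{i}\ \text{ for the path},\qquad d=2^{f+5}\ \text{ for the cycle}.$$

Theorem 1 is proved in Section IV.

### B. Lower bound

**Theorem 2.** *Consider any CSSPIR protocol of rate $1/n$, with any file size and any amount of shared randomness. Its upload and its user's randomness are each at least*
$$\Big\lfloor\frac{f-1}{2c-1}\Big\rfloor^{c}\ \text{ for the path},\qquad 2^{\lfloor (f-2)/4\rfloor}\ \text{ for the cycle}.$$

The proof occupies Sections V and VI. Together, the two theorems determine the orders of growth.

**Corollary 1.** *For fixed $H$ and $f\to\infty$, the minimum upload of capacity-achieving CSSPIR is $\Theta(f^c)$ for the path and $2^{\Theta(f)}$ for the cycle. The same is true of the minimum user's randomness.*

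### C. Consequences for conversion from NSS to SPIR

The first consequence follows by taking Protocol 1 for the cycle.

**Corollary 2.** *There is a CSNSS protocol with a one-bit secret, five random bits, and at most 800 one-bit shares with the following property. Every CSSPIR protocol with the same access structure and at least the same rate has upload $2^{\Omega(f)}$.*

For the second, we recall the linear equivalence.

**Proposition 1 ([2, Corollary 5]).** *Suppose an access structure has a linear CSNSS protocol, or a linear CSSPIR protocol for some number of files at least two. Then for every $f\ge2$ it has a projected linear CSSPIR protocol of the same rate. The query is a $\mathsf z\times f\mathsf x$ matrix over $\mathbb F_q$, with $\mathsf x,\mathsf z,q$ independent of $f$.*

Such a query has $O(f)$ bits, which Theorem 2 excludes at rate $1/n$.

**Corollary 3.** *No linear CSNSS or CSSPIR protocol achieves the capacity of the access structure of $H$.*

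## IV. Proof of Capacity and Upper Bound

Fix a CSSPIR protocol. Let $\mathcal Q^{(k)}$ be the set of query tuples that occur when $K=k$. For a tuple $q$, let $D_P[q]$ be the answer of server $P$ to $q_P$. All these answers are random variables on one probability space, that of $(M,U)$.

The next lemma is the conversion from SPIR to NSS in [2, Lemma 1 and Theorem 2], stated for each query separately.

**Lemma 1.** *Let $q\in\mathcal Q^{(k)}$ and $\mathcal B\in\mathfrak B$.*

(a) *For every $k'\in[f]$, some $q'\in\mathcal Q^{(k')}$ agrees with $q$ on $\mathcal B$.*

(b) *$D_{\mathcal B}[q]$ is independent of $M$. Hence the answers $D_P[q]$ form a CSNSS protocol with secret $M_k$.*

*Proof.* Part (a) holds because the distribution of $Q_{\mathcal B}$ does not depend on $K$.

Take $q'$ as in (a) with $k'\ne k$. Server secrecy for $q'$ shows that $D_{\mathcal B}[q]=D_{\mathcal B}[q']$ is independent of $M_k$. Since $D_{\mathcal P}[q]$ determines $M_k$, server secrecy for $q$ shows that $(D_{\mathcal B}[q],M_k)$ is independent of the other files. These two facts give (b). ∎

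*Proof of Theorem 1.*

**Step 1 (Converse).** For each server $P$, the set $\{P+\ell\}$ is forbidden and $\{P,P+\ell\}$ is authorized. Every CSNSS protocol therefore satisfies
$$\log m=I(L;S_P\mid S_{P+\ell})\le\log|\mathcal S_P|.\tag{2}$$
Thus its rate is at most $1/n$, with equality exactly when every share alphabet has $m$ elements. By Lemma 1, the same statement holds for the rate and the answer alphabets of a CSSPIR protocol.

**Step 2 (Security).** Protocol 1 is correct by the definition of authorized sets. It is secret by (1), because a shift preserves the uniform distribution.

In Protocol 2, fix $k$, $\gamma$, and $M$. Then $\gamma_M(U)$ is uniform, so the answers are distributed as the shares of Protocol 1 for the secret $M_k$. This proves correctness and server secrecy. With independent seeds, the argument also applies to files of several bits.

For user secrecy, let the shift $\theta$ fix every member of $\mathcal B$. Replacing $\gamma$ by $\theta_k\circ\gamma$ preserves its distribution. After this replacement, the query of each $P\in\mathcal B$ is
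$$P\big(\mu_k,\theta^{\mu_k}(\gamma_\mu(u))\big)=P(0,\gamma_\mu(u)),$$
by (1). Hence the joint distribution of these queries does not depend on $k$. Both protocols have rate $1/n$.

**Step 3 (Costs).** For the cycle, each query is a Boolean function of $f+5$ variables, so it is specified by $d$ bits.

For the path, give $x_i$ weight $i$, and give $\ell,a,b,z,\mu_1,\dots,\mu_f$ weight one. Each generator $\theta_k$ replaces every variable by a polynomial whose weighted degree is at most the weight of that variable. This property is preserved by composition, so it holds throughout the finite group $\Gamma$. Every server $P$ has weighted degree at most $c$. Therefore each query has degree at most $c$ in $f+c+3$ variables, and it is specified by $d$ coefficients.

In both cases, each of the $c+3$ coordinates of $\gamma_\mu(u)$ is likewise specified by $d$ bits. Thus $\log|\Gamma|\le(c+3)d$. ∎

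## V. Proof of the Structure of Optimal NSS Protocols

In this section, $(L,(S_P))$ is any CSNSS protocol of rate $1/n$. By (2), every share alphabet has exactly $m$ elements.

### A. Dependences among the shares

**Lemma 2.**

(a) *If $\mathcal B\in\mathfrak B$ and $\mathcal B\cup\{P\}\in\mathfrak A$, then $S_P$ is uniform, independent of $S_{\mathcal B}$, and a function of $(S_{\mathcal B},L)$.*

(b) *For every server $P$, any two of $S_P$, $S_{P+\ell}$, $L$ are independent and uniform, and they determine the third.*

(c) *If $\mathcal B\cup\{P\}\in\mathfrak B$ and the Boolean function $P$ is determined by the members of $\mathcal B$, then $S_P$ is a function of $S_{\mathcal B}$.*

(d) *The variables $L$ and $S_w$, $w\in\mathcal W$, are independent and uniform.*

*Proof.* Under the hypothesis of (a),
$$\log m=I(L;S_P\mid S_{\mathcal B})=H(S_P\mid S_{\mathcal B})-H(S_P\mid S_{\mathcal B},L)\le H(S_P)\le\log m.$$
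Equality holds throughout, which gives (a). Part (b) follows from (a), correctness, and secrecy, because $\{P\}$ and $\{P+\ell\}$ are forbidden and their union is authorized.

In (c), the set $\mathcal B\cup\{P+\ell\}$ is authorized. By (a), $S_{P+\ell}$ is a function of $(S_{\mathcal B},L)$. By (b), so is $S_P$. Since $L$ is independent of $(S_{\mathcal B},S_P)$, we obtain $H(S_P\mid S_{\mathcal B})=H(S_P\mid S_{\mathcal B},L)=0$.

Finally, (a) and (F2) show that each $S_w$ is uniform and independent of the tuple $S_{\mathcal W\setminus\{w\}}$. By (F1), $L$ is independent of $S_{\mathcal W}$. This proves (d). ∎

By (c) and (F1), every functional dependence among the core functions also holds among their shares.

### B. Addition and multiplication in the core

We use the following known description of the Fano and non-Fano configurations. Earlier forms appear in [13], [14].

**Proposition 2 ([15, Propositions 5 and 6]).** *Let $A_I$ be finite random variables indexed by the nonempty subsets $I$ of $\{1,2,3\}$, with $A_1,A_2,A_3$ independent. Consider the six triples $(A_i,A_j,A_{ij})$ and $(A_i,A_{jk},A_{123})$, where $i,j,k$ are distinct. Suppose that in each triple the variables are pairwise independent and any two determine the third. Then the values of each $A_I$ can be labeled bijectively by one finite abelian group so that $A_I=\sum_{i\in I}A_i$.*

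**Definition 5 (Chart).** A *chart* for an arc consists of an abelian group $V$ of order $m$ and exponent two, $V$-valued variables $X,Y,A$, and a map $G:V^2\to V$. We require
$$X\equiv S_x,\quad Y\equiv S_y,\quad A\equiv S_a,\quad Y+A\equiv S_{y+a},\quad Y+G(X,A)\equiv S_{y+xa},$$
and the nondegeneracy condition
$$t\mapsto G(s,t)+G(s',t)\ \text{ is nonconstant whenever }s\ne s'.\tag{3}$$

This definition involves only core shares. Thus two protocols with the same core shares have the same charts.

**Lemma 3.** *Every arc has a chart.*

*Proof.*

**Step 1 (The group).** Consider the seven nonzero linear forms in $y,z,a$. The shares of any three linearly independent forms determine $(S_y,S_z,S_a)$, so they are independent and uniform. Proposition 2 therefore applies. It gives a group $V$ and uniform labels $Y,Z,A'$ of $S_y,S_z,S_a$, whose sums label the other four shares.

The sum $Y+Z$ is a function of $(Y+A',Z+A')$. Adding $t$ to $Y$ and $Z$ and subtracting it from $A'$ preserves this pair and changes $Y+Z$ by $2t$. Hence $V$ has exponent two.

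**Step 2 (An additive map on $\mathcal G$).** Put $W=(S_x,S_a,S_b)$ and fix a value $w_0$ of $W$. The variables $W,Y,Z$ are independent. For $\zeta=y,z,y+z$, write $Y_\zeta=Y,Z,Y+Z$, respectively.

Let $p\in\mathcal G$. Given $W$, the variables $S_{\zeta+p}$ and $Y_\zeta$ determine each other. So there is a $V$-valued variable $T_{\zeta,p}\equiv S_{\zeta+p}$ that equals $Y_\zeta$ on the event $W=w_0$. In particular, $T_{\zeta,0}=Y_\zeta$.

For $\zeta\ne\zeta'$, the variable $T_{\zeta+\zeta',p+p'}$ is a function of $(T_{\zeta,p},T_{\zeta',p'})$. On the event $W=w_0$, this pair takes every value in $V^2$ and the function is addition. Consequently,
$$T_{\zeta+\zeta',p+p'}=T_{\zeta,p}+T_{\zeta',p'}\tag{4}$$
holds everywhere.

Taking $p'=0$ shows that $g_p:=T_{\zeta,p}+Y_\zeta$ does not depend on the choice of $\zeta$. It is a function of $(W,Y)$ and of $(W,Z)$, hence of $W$. We have obtained
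$$S_{y+p}\equiv Y+g_p,\qquad g_{p+p'}=g_p+g_{p'}.\tag{5}$$

For $\alpha\in\Lambda$, the shares $S_\alpha$ and $S_{y+\alpha}$ determine each other given $Y$. Both $S_\alpha$ and $g_\alpha$ are functions of $W$, so fixing $Y=0$ gives $g_\alpha\equiv S_\alpha$. Thus $g_x,g_a,g_b$ are independent and uniform on $V$. By (5), the same holds for any three linearly independent forms.

Similarly, $S_{y+\alpha\beta}$ is a function of $(Y,S_\alpha,S_\beta)$. For distinct $\alpha,\beta\in\Lambda$, there is therefore a unique map $G_{\alpha,\beta}:V^2\to V$ with
$$g_{\alpha\beta}=G_{\alpha,\beta}(g_\alpha,g_\beta).$$
Set $X=g_x$, $A=g_a$, and $G=G_{x,a}$. All the equivalences in Definition 5 now hold.

**Step 3 (Nondegeneracy).** For linearly independent $\alpha,\alpha',\beta\in\Lambda$ and all $s,s',t\in V$, we have
$$G_{\alpha,\beta}(s,t)=G_{\beta,\alpha}(t,s),\tag{6}$$
$$G_{\alpha,\beta}(s,t)+G_{\alpha',\beta}(s',t)=G_{\alpha+\alpha',\beta}(s+s',t),\tag{7}$$
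$$G_{x,x+a}(s,s+t)=s+G_{x,a}(s,t).\tag{8}$$
Here (6) comes from $\alpha\beta=\beta\alpha$. Equations (7) and (8) come from (5), applied to the distributive law and to the Boolean identity $x(x+a)=x+xa$.

Fix $\delta\in V$. Adding $\delta$ to both $s$ and $s'$ does not change the right side of (7). Hence
$$G_{\alpha,\beta}(s+\delta,t)+G_{\alpha,\beta}(s,t)=G_{\alpha',\beta}(s'+\delta,t)+G_{\alpha',\beta}(s',t).$$
The left side therefore does not depend on $s$. It also does not depend on $\alpha\ne\beta$: the only pair not compared directly is $\alpha,\alpha+\beta$, and both can be compared with a form outside their span. Denote this common value by $h_\beta(t)$.

By (6), equation (7) also holds with the roles of the two arguments exchanged. Taking its increment in the first argument gives
$$h_\beta(t)+h_{\beta'}(t')=h_{\beta+\beta'}(t+t')\qquad(\beta\ne\beta').\tag{9}$$

Suppose that (3) fails for some $s$ and $s'=s+\delta$. Then $h_a$ is constant. For $\beta\ne a$, equation (9) gives $h_\beta(t)=h_a(t)+h_{a+\beta}(0)$, so every $h_\beta$ is constant.

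Now replace $s$ by $s+\delta$ in (8). On the left, changing the first argument adds $h_{x+a}$. By (6), changing the second argument adds $h_x$. The total change is $h_a$, by (9). On the right, the change is $\delta+h_a$. Hence $\delta=0$, which proves (3). ∎

### C. Shares that involve the secret

**Lemma 4.** *For every chart of an arc, there is a bijection $\lambda:\mathcal M\to V$ such that*
$$S_{y+\ell}\equiv Y+\lambda(L),\qquad (X,S_{y+x\ell})\equiv\big(X,\ Y+G(X,\lambda(L))\big).$$

*Proof.* Fix a value $o$ of $S_{a+\ell}$. By Lemma 2(b), there is a bijection $\lambda$ such that $S_{a+\ell}=o$ exactly when $A=\lambda(L)$.

For $h\in\{1,x\}$, we have $y+h\ell=(y+ha)+h(a+\ell)$. Lemma 2(c) and (F4) give maps $F_1,F_2$ with
$$S_{y+\ell}=F_1(Y+A,S_{a+\ell}),\qquad S_{y+x\ell}=F_2\big(X,Y+G(X,A),S_{a+\ell}\big).$$
Both shares are thus functions of $(X,Y,L,S_a)$. Using (F4) with $b$ in place of $a$ shows that they are also functions of $(X,Y,L,S_b)$. By Lemma 2(d), they are functions of $(X,Y,L)$ alone. We may therefore evaluate them at $A=\lambda(L)$:
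$$S_{y+\ell}=F_1(Y+\lambda(L),o),\qquad S_{y+x\ell}=F_2\big(X,Y+G(X,\lambda(L)),o\big).$$

The first share is uniform. The second is uniform and independent of $X$, by Lemma 2(a) applied to the forbidden set $\{x,y+x\ell+\ell\}$ from (F3). Hence $F_1(\cdot,o)$ and each $F_2(s,\cdot,o)$ are surjections between sets of size $m$, so they are bijections. ∎

## VI. Proof of Lower Bound

Fix a CSSPIR protocol of rate $1/n$. By Lemma 1, Section V applies to the answers to each query tuple.

A *state* is the restriction to $\mathcal C$ of a query tuple that occurs. By Lemma 1(a) and (F1), every state extends to a member of $\mathcal Q^{(k)}$ for every $k$. In particular, there are at most $|\mathcal R|$ states.

For a state $\sigma$, let $S_i^\sigma$ be the answer of server $x_i$. We call it the $i$-th *register* and write $S^\sigma=(S_1^\sigma,\dots,S_c^\sigma)$. By Lemmas 1(b) and 2(d), $(S^\sigma,M)$ is uniform on a product set.

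**For the rest of this section, we condition on one fixed value of $M_f$.** All equivalences established above remain true, and $(S^\sigma,M_{[f-1]})$ remains uniform.

### A. Two moves between states

**Lemma 5.** *From any state $\sigma$, each of the following moves leads to a state $\sigma'$ whose registers other than the $j$-th are unchanged.*

(a) *(Translation of register $j$ by a file $k\in[f-1]$.) We have $S_j^{\sigma'}=\varphi(S_j^\sigma,M_k)$, where $\varphi$ is bijective in each argument.*

(b) *(Probe of an arc $(i,j)$ by two distinct files $k,k'\in[f-1]$.) We have*
$$S_j^{\sigma'}=\psi(S_i^\sigma,S_j^\sigma,M_k,M_{k'}),$$
*where $\psi$ is bijective in its second argument. The partition $\kappa(s)$ of $\mathcal M^2$ into the fibers of $\psi(s,t,\cdot,\cdot)$ does not depend on $t$, and the map $s\mapsto\kappa(s)$ is injective.*

*The maps $\varphi,\psi,\kappa$ may depend on the state and on the move.*

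*Proof.* Let $P$ be $x_j+\ell$, or $x_j+x_i\ell$ for an arc $(i,j)$. A *step through $P$ with indices $(k_1,k_2)$* is made as follows. Extend the current state to $q\in\mathcal Q^{(k_1)}$. Choose $q'\in\mathcal Q^{(k_2)}$ that agrees with $q$ on $(\mathcal W\setminus\{x_j\})\cup\{P\}$. Such a tuple exists by Lemma 1(a), (F2), and (F3). The new state is the restriction of $q'$ to $\mathcal C$. The two tuples give the same answer $D_P$ and the same registers other than the $j$-th.

For (a), take a step through $x_j+\ell$ with indices $(k,f)$. By Lemma 2(b) for $q$, the answer $D_P$ is a function of $(S_j^\sigma,M_k)$ that is bijective in each argument. By the same lemma for $q'$, we have $D_P\equiv S_j^{\sigma'}$, because $M_f$ is fixed.

For (b), first step through $y+\ell$ with indices $(f,k)$, reaching a state $\sigma^*$. Then step through $y+x\ell$ with indices $(k',f)$, reaching $\sigma'$. Choose a chart $(V,X,Y,A,G)$ for the core answers at $\sigma^*$. It serves both the tuple that ends the first step and the tuple that begins the second. Let $\lambda$ and $\lambda'$ be the bijections that Lemma 4 gives for these two tuples. Note that $X\equiv S_i^\sigma$.

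The common answer in the first step is equivalent to $S_j^\sigma$ and also to $Y+\lambda(M_k)$. Hence
$$Y=\pi(S_j^\sigma)+\lambda(M_k)$$
for a bijection $\pi$.

Given $X$, the common answer in the second step is equivalent to $Y+G(X,\lambda'(M_{k'}))$. Given $X$, it is also equivalent to $S_j^{\sigma'}$. The latter follows from Lemma 4 for the final tuple, with a chart at $\sigma'$, since its secret $M_f$ is fixed. Thus there are bijections $\pi'_s$, $s\in V$, such that
$$S_j^{\sigma'}=\pi'_X\Big(\pi(S_j^\sigma)+\lambda(M_k)+G\big(X,\lambda'(M_{k'})\big)\Big).$$

This expression is bijective in $S_j^\sigma$. When $X=s$, two values $(v,w)$ and $(\tilde v,\tilde w)$ of $(M_k,M_{k'})$ lie in the same fiber exactly when
$$\lambda(v)+\lambda(\tilde v)=G(s,\lambda'(w))+G(s,\lambda'(\tilde w)).$$
This condition does not involve $S_j^\sigma$. Since $\lambda$ and $\lambda'$ are bijections, it determines $G(s,\cdot)$ up to an additive constant. By (3), it determines $s$. ∎

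For each state and each move, we fix one resulting state. A *walk* is a sequence of moves. For fixed values of its files, every move acts bijectively on the tuple of registers.

### B. Recovery of an earlier register

Along a walk from a state $\rho$, all registers are functions of $(S^\rho,M_{[f-1]})$. This tuple ranges over a full product set $\Omega$, so we regard the registers as functions on $\Omega$.

**Lemma 6.** *Consider two walks from $\rho$, ending at $\sigma$ and $\tilde\sigma$. Suppose that each contains a probe of the arc $(i,j)$ by the same pair $J$ of files, and that no other move uses a file in $J$. Let $\tau$ and $\tilde\tau$ be the states just before these probes.*

(a) *If $S^\sigma\equiv S^{\tilde\sigma}$, then $S_i^\tau\equiv S_i^{\tilde\tau}$.*

(b) *If $H$ is the path and both walks move only registers $1,\dots,j$, then $S_j^\sigma\equiv S_j^{\tilde\sigma}$ already implies $S_i^\tau\equiv S_i^{\tilde\tau}$.*

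*Proof.* For a function $F$ on $\Omega$ and a point $\omega\in\Omega$, vary the coordinates $M_J$ and keep the others as in $\omega$. Let $\Pi_F(\omega)$ be the resulting partition of $\mathcal M^2$ into fibers of $F$. Equivalent functions have the same $\Pi_F$.

The tuple $S^\tau$ does not depend on $M_J$. Immediately after the probe, the partition of the register tuple is therefore $\kappa(S_i^\tau)$. Each later move applies a bijection that depends only on files outside $J$, so it preserves this partition. Thus
$$\Pi_{S^\sigma}=\kappa(S_i^\tau),\qquad \Pi_{S^{\tilde\sigma}}=\tilde\kappa(S_i^{\tilde\tau}).$$
If $S^\sigma\equiv S^{\tilde\sigma}$, the two right sides are equal. Since $\kappa$ and $\tilde\kappa$ are injective, (a) follows.

In (b), no move of another register reads register $j$. Hence the other registers never depend on $M_J$, and $\Pi_{S_j^\sigma}=\Pi_{S^\sigma}$. The same holds for the second walk, so the preceding argument applies. ∎

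### C. Proof of Theorem 2 for the path

Put $g=\lfloor(f-1)/(2c-1)\rfloor$, and assume $g\ge1$, as otherwise there is nothing to prove. Choose disjoint sets $I_1,\dots,I_c\subset[f-1]$ with $|I_1|=g$ and $|I_j|=2g$ for $j\ge2$. We prove the following by induction on $j$.

> From every state there are $2^{g^j}$ walks whose final $j$-th registers are pairwise inequivalent. These walks move only registers $1,\dots,j$ and use only files in $I_1\cup\dots\cup I_j$.

For $j=1$, take a subset $E\subset I_1$ and translate register 1 once by each file in $E$. By Lemma 5(a), the resulting function on $\Omega$ depends on $M_k$ exactly when $k\in E$. Equivalent functions depend on the same coordinates, so these $2^g$ registers are pairwise inequivalent.

For $j\ge2$, fix at each state a family of walks given by the statement for $j-1$. Split $I_j$ into pairs $J_1,\dots,J_g$, and perform $g$ rounds. In round $r$, follow any walk from the family at the current state, and then probe $(j-1,j)$ by $J_r$. There are $(2^{g^{j-1}})^g=2^{g^j}$ sequences of choices.

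Take two different sequences, and let $r$ be the first round in which they differ. They begin that round at the same state and choose different members of its family. Their $(j-1)$-th registers just before the probe by $J_r$ are therefore inequivalent. No other move uses a file in $J_r$. By Lemma 6(b), their final $j$-th registers are inequivalent. This completes the induction.

For $j=c$, we obtain $2^{g^c}$ different answer functions of server $x_c$. They come from different queries and different states. Thus $\log|\mathcal Q_{x_c}|\ge g^c$ and $\log|\mathcal R|\ge g^c$. ∎

### D. Proof of Theorem 2 for the cycle

We prove the following by induction on $t$, as long as $4t+1\le f-1$.

> From every state there are $2^{2^t}$ walks that use only files in $[4t+1]$ and whose final register pairs are pairwise inequivalent.

For $t=0$, take the empty walk and one translation by file 1.

For the inductive step, fix such a family at each state. Put $J=\{4t+2,4t+3\}$ and $J'=\{4t+4,4t+5\}$. Form a walk in four parts.

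1. Follow any member of the family at the initial state, reaching $\tau$.
2. Probe $(1,2)$ by $J$, reaching $\tau_1$.
3. Probe $(2,1)$ by $J'$, reaching $\tau_2$.
4. Follow any member of the family at $\tau_2$.

There are $(2^{2^t})^2=2^{2^{t+1}}$ choices. Suppose that two of them have equivalent final register pairs, and mark the states of the second with tildes. Lemma 6(a), applied to $J$ and to $J'$, gives
$$S_1^{\tau}\equiv S_1^{\tilde\tau},\qquad S_2^{\tau_1}\equiv S_2^{\tilde\tau_1}.$$
The first probe does not change register 1, so $S^{\tau_1}\equiv S^{\tilde\tau_1}$.

Now restrict to one value of $M_J$. On this part of $\Omega$, the pair $S^{\tau_1}$ is a fixed bijective function of $S^\tau$, and likewise for the second walk. Hence $S^\tau\equiv S^{\tilde\tau}$ there. Neither of these two pairs depends on $M_J$, so they are equivalent on all of $\Omega$.

The two choices in part 1 must therefore coincide, which gives $\tau_2=\tilde\tau_2$. The choices in part 4 then belong to one family and have equivalent final register pairs, so they coincide as well. This completes the induction.

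With $t=\lfloor(f-2)/4\rfloor$, we obtain $2^{2^t}$ different pairs of queries to servers $x_1$ and $x_2$. Thus $\log|\mathcal Q_{x_1}|+\log|\mathcal Q_{x_2}|\ge2^t$ and $\log|\mathcal R|\ge2^t$. ∎

**Remark 1.** The lower bound uses user secrecy only through Lemma 1(a). Theorem 2 therefore remains true if, for each forbidden set, only the *support* of its queries is required to be independent of $K$. In particular, it holds under pure differential privacy of the index with any finite parameter, provided that correctness and server secrecy are complete.

## VII. Example of the Growth of Queries

In Protocol 2, the two kinds of growth can be seen directly. For a Boolean function $p$ of the files, let $E_i(p)$ be the permutation that adds $p(\mu)$ to $x_i$. The generators of $\Gamma$ include every $E_i(\mu_k)$. For an arc $(i,j)$, they also include the map $N_k$ that adds $\mu_kx_i$ to $x_j$.

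Apply $E_i(p)$, $N_k$, $E_i(p)$, $N_k$ in this order. The variable $x_i$ returns to its initial value, while $x_j$ changes by
$$\mu_k(x_i+p)+\mu_kx_i=\mu_kp.$$
Hence $E_i(p)\in\Gamma$ implies $E_j(\mu_kp)\in\Gamma$. Crossing an arc raises the available degree by one.

On the path, the query to server $x_c$ can therefore be $x_c+p(\mu)$ for any polynomial $p$ of degree at most $c$ with $p(0)=0$. On the cycle, arcs can be crossed indefinitely, and all $2^{2^f-1}$ Boolean functions with $p(0)=0$ occur.

## VIII. Conclusion

We have shown that the minimum upload of capacity-achieving, completely secure, one-round SPIR can have any polynomial order $f^c$ with integer $c\ge2$, and can also be exponential in $f$. The user's randomness behaves in the same way. Thus the short queries that accompany the linear equivalence of [2] are not available in general, even on access structures where NSS and SPIR have the same capacity.

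Our lower bound requires the rate to equal the capacity, and our access structures are non-perfect. We leave open whether similar bounds hold for sequences of protocols whose rates only approach the capacity, and whether they hold for perfect access structures. For the cycle, the exact exponent, which lies between $f/4$ and $f$ up to additive constants, is also open.
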